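# MINIMUM-COST DYNAMIC FLOWS IN DELTA-MATROID NETWORKS

Claude

*Autonomous unpublished manuscript*

We study infinite-horizon integer programs on a finite network whose arcs carry 0–1 flows and have transit vectors in $\mathbb Z^d$. Conservation of flow at each node is replaced by an arbitrary delta-matroid constraint or, more generally, by a valuated delta-matroid cost. The objective is the long-run average cost. We prove that every feasible problem of this kind has an optimal flow in which each arc is either stationary or alternating. In particular, some optimal flow repeats in every coordinate with period the least power of two that exceeds the total transit time. For integral costs the optimal value is half-integral.

The hypothesis is sharp. If any one other node cost is allowed, along with linear costs and interval degree constraints, then for $d=2$ the problem is undecidable and periodic optima need not exist. As an application, for degree sets with gaps of length at most one, the existence of a general factor in a periodic graph can be decided in polynomial time, even when the dimension is part of the input.

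*Key words:* Dynamic Network Flows, Infinite Horizon Programming, Delta-Matroids, Periodic Graphs, General Factors.

## 1. Introduction

### *The model and problem formulation*

Orlin [18] showed that, under a boundedness assumption, the maximum throughput of a network with transit times is attained by a stationary flow. An integer program with infinitely many variables thereby becomes a static problem of the same kind. The finite-horizon theorem of Ford and Fulkerson [12] is a special case. On the other hand, the dynamic versions of many integer programs are PSPACE-complete [17], and they become undecidable when the data repeat in two directions [2]. We ask which laws, imposed at the nodes in place of conservation of flow, still allow the infinite problem to be solved by repetition.

In our model each arc carries 0 or 1 unit in each period. Periods and transit times lie in $\mathbb Z^d$, so that $d=1$ describes a schedule and $d\ge2$ a spatially periodic structure. Each node has a cost, possibly infinite, that depends on the flows in its incident arcs. The costs that turn out to matter are the valuated delta-matroids, which we call *Δ-functions*. They include conservation of flow, matching and parity constraints, matroid constraints, and Lovász's general factor constraints [15], each with arbitrary linear costs.

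Several special cases are known. For $d=1$, Orlin treated flows with convex costs [20] and weighted matchings [19]. His optimal matchings alternate along odd cycles of nonzero transit time, and they are the closest antecedent of our theorem. For general $d$, Abel et al. [1] proved that a bipartite periodic graph with a perfect matching has a stationary one, and that this fails for nonbipartite graphs. Periodic constraint problems in which a variable may occur in any number of constraints are studied in [6, 13, 16]. That setting is different, since there even matching constraints are intractable.

### *Optimality of alternating flows*

Call $X\subseteq\mathbb Z^d$ *$g$-alternating* if $X+g$ is the complement of $X$. Our main result is Theorem 6. It states that if all node costs are Δ-functions and the problem is feasible, then there is an optimal flow in which each arc is used always, never, or on an alternating set of periods. The dynamic problem is therefore equivalent to a static problem on a finite cover of the network. For fixed $d$, the size of this cover is polynomial in the size of the network and the magnitudes of the transit times.

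We know of no polyhedral description or polynomial algorithm for the static problem in this generality, and the proof uses neither. We let some arcs be violated at a penalty and study the finite changes that leave the cost of a stationary solution unaltered. After discounting, a suitable family of these changes generates a polyhedral cone. Each extreme ray yields either a new stationary solution or an alternating pattern.

Section 3 gives the converse. In the presence of linear costs and interval degree constraints, any node cost that is not a Δ-function makes the problem PSPACE-hard for $d=1$ and undecidable for $d=2$.

### *An application: Factors of periodic graphs*

In Section 4 we reduce feasibility, for delta-matroid constraints, to polynomially many static problems of polynomial size. Here $d$ is part of the input and the transit vectors are written in binary. In Section 5 we deduce a polynomial test for the existence of a general factor of a periodic graph when no degree set has a gap of length two or more.

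## 2. The minimum-cost dynamic flow problem

### *The static network and problem formulation*

A *static network* $G$ has a finite set $N$ of nodes and a set $A$ of $m$ arcs. Loops and multiple arcs are allowed. Each arc $a$ has a *transit vector* $t_a\in\mathbb Z^d$, and we put
$$\tau=\sum_{a\in A}\|t_a\|_\infty .$$
An arc $a$ has two *halves*, $a'$ at its tail and $a''$ at its head. Let $H_i$ be the set of halves at node $i$. Node $i$ has a cost $\omega_i:\{0,1\}^{H_i}\to\mathbb Q\cup\{\infty\}$ that is not identically infinite.

The *dynamic network* $G^\infty$ has a node $i^p$ for each $i\in N$ and $p\in\mathbb Z^d$. For each arc $a=(i,j)$ it has an arc $a^p$ from $i^p$ to $j^{p+t_a}$. A *dynamic flow* assigns a value $x_a^p\in\{0,1\}$ to each $a^p$, and hence to both of its halves. The cost of period $p$ is the sum over $i$ of $\omega_i$, evaluated on the halves at $i^p$. A flow is *feasible* if every period has finite cost. Its *average cost* is the lower limit, as $L\to\infty$, of the mean cost of the periods in $[-L,L]^d$. A feasible flow of least average cost is *optimal*.

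A function $\omega$ on $\{0,1\}^H$ is a *Δ-function* if, whenever $w$ is linear and $\omega+w$ has exactly two minimizers, these differ in at most two coordinates. This is the polyhedral notion of a valuated delta-matroid; see [7]. It includes the valuated delta-matroids of Dress and Wenzel [9].

We identify a nonempty set $Z\subseteq\{0,1\}^H$ with the function that is 0 on $Z$ and $\infty$ elsewhere, and call it a *constraint*. Regarding vectors as sets, $Z$ is a *delta-matroid* [4] if
$$\text{for all } x,y\in Z \text{ and } h\in x\triangle y \text{ there is } k\in x\triangle y \text{ with } x\triangle\{h,k\}\in Z. \tag{2.1}$$
Here $k=h$ is allowed. By the Gelfand–Serganova theorem [3], (2.1) holds if and only if every edge of the convex hull of $Z$ joins vectors that differ in at most two coordinates. So a constraint is a Δ-function exactly when it is a delta-matroid.

Conservation of flow satisfies (2.1). Hence the integral throughput problem of [18] with finite bounds is a special case, after each arc is replaced by parallel unit arcs.

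### *Preliminaries: Gluing and softening*

Let $f$ be a function on $\{0,1\}^V$ and let $J\subseteq V$. Call $f$ *short on $J$* if, whenever $w$ is linear and $f+w$ has exactly two minimizers, these differ in at most two coordinates of $J$.

In that case, every edge of the convex hull of the minimizers of any $f+w$ changes at most two coordinates of $J$, because a small change of $w$ isolates the edge. Shortness is preserved by adding linear functions, complementing coordinates, shrinking $J$, and adding functions of disjoint sets of variables. It is also preserved by fixing coordinates, which can be done with large linear terms.

The first lemma is a weighted form of the composition of delta-matroids [5].

**Lemma 1.** *Let $f$ be short on $J$.*

(1) *For distinct $h,k\in J$, the restriction of $f$ to the vectors with $x_h=x_k$ is short on $J'=J-\{h,k\}$.*

(2) *Minimizing $f$ over the coordinates outside $J$ gives a Δ-function.*

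**Proof.** (1) Absorb $w$ into $f$, and let $x$ and $y$ be the only minimizers of the restriction. Divide the cube into slices $00,01,10,11$ according to the coordinates $h,k$. If $x$ and $y$ lie in the same slice, or if $f$ is infinite on both mixed slices, the claim follows from the shortness of $f$.

Otherwise we may assume that $x$ is the unique minimizer in slice $00$, that $y$ is the unique minimizer in slice $11$, and that $f$ is finite somewhere in slice $01$. After a small generic linear perturbation, this is still so and slice $01$ has a unique minimizer $z$. Fix coordinate $h$ at 0, and adjust the weight of $k$ until $x$ and $z$ tie. They differ in $k$, so they differ in at most one coordinate of $J'$. In the same way, $z$ and $y$ differ in at most one coordinate of $J'$.

(2) Suppose the minimizers of $f+w$ have exactly two projections on $J$. The graph of their convex hull is connected, so some edge joins points with different projections. □

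For a Δ-function $\omega$ and $M>0$, define the *softened* cost
$$\omega^M(x)=\min_y\ \bigl(\omega(y)+M\|x-y\|_1\bigr).$$
It is finite everywhere. Since every function of two variables is a Δ-function, Lemma 1 shows that $\omega^M$ is a Δ-function.

### *Broken arcs, ground states, and flips*

From here through Lemma 5, all $\omega_i$ are finite, integer-valued Δ-functions. We choose distinct primes $\ell_a$ for $a\in A$, and *perturb* the costs by charging $1/\ell_a$ whenever a copy of the half $a''$ has value 1.

A *relaxation* consists of a set $E$ of *open* arcs and, for each $e\in E$, a rational *penalty* $\pi_e$ and a *break*, which is one of the pairs $(0,1)$ and $(1,0)$. The other arcs are *closed*. A *configuration* assigns 0 or 1 to every half in $G^\infty$. The two halves of an arc copy must agree, except that a copy of an open arc $e$ may take the values of its break. That copy is then *broken* and costs $\pi_e$. An *indicator* $\bar e^{\,p}$ equals 1 exactly when $e^p$ is broken.

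Let $V$ be the set of static halves and indicators. The variables of a configuration are the copies $v^p$ of the *types* $v\in V$, where both halves of $a^p$ carry the superscript $p$.

A change of finitely many variables has a well-defined cost. A configuration is a *ground state* if no such change has negative cost. We use four facts.

* A finite change of cost zero takes a ground state to a ground state.
* A pointwise limit of ground states is a ground state.
* A ground state remains one if we close an arc that has no broken copy.
* A ground state with no broken copy is an optimal flow for the perturbed costs.

For the last fact, replace the ground state by any other flow on a box of side $L$. Since the costs are finite, the boundary contributes $O(L^{d-1})$.

Now fix a ground state $u$ that is *stationary*, that is, independent of $p$. A *flip* is a finite set $R$ of variables whose complementation turns $u$ into a configuration. We identify $R$ with its incidence vector and write $c(R)\ge0$ for the cost of the change. The flip is *tight* if $c(R)=0$. The indicators in $R$ are its *ends*, and a copy of $\bar e$ is an *end at $e$*. Let $n_v(R)$ be the number of copies of $v$ in $R$.

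If $e$ is broken in $u$, then a flip contains one half of $e^p$ if it contains $\bar e^{\,p}$, and no half of $e^p$ otherwise. Hence
$$n_{e'}(R)+n_{e''}(R)=n_{\bar e}(R)\qquad\text{for $e$ broken in $u$.} \tag{2.2}$$

**Lemma 2.** (1) *For every finite set $W$ of variables, each edge of the convex hull of the tight flips contained in $W$ joins flips that differ in at most two ends.*

(2) *Suppose $e$ is broken in $u$ and no tight flip has an end at $e$. Then $\pi_e$ can be raised so that $u$ remains a ground state and some tight flip has an end at $e$.*

(3) *A closed arc $a$ can be opened, with the break that differs from $u$ only in $a'$, at a penalty for which $u$ remains a ground state and some tight flip has an end at $a$.*

**Proof.** The two halves and the indicator of an open arc copy have three permitted states, and any two of these differ in two coordinates. So they define a Δ-function. The function $c$ on the subsets of $W$, taken to be infinite on sets that are not flips, is obtained from finitely many Δ-functions by adding, gluing, fixing and complementing. By Lemma 1 it is short on the indicators. This proves (1).

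Next we show that, for any penalties, if some flip $W$ has negative cost then so does a flip with at most two ends. Take the least $s$ for which $c(R)+s|R|\ge0$ for all $R\subseteq W$. Then $s>0$, and the minimizers of this function include 0 and a nonzero flip. A neighbor of 0 in their convex hull has negative cost and at most two ends.

It follows that in (2) we may raise $\pi_e$ by the infimum of $c(R)/n_{\bar e}(R)$ over the flips that have at most two ends, one or both at $e$. Such flips exist because the node costs are finite. The ratios are nonnegative rationals with a common denominator, so the infimum is attained.

For (3), first give $a$ a penalty larger than the effect of changing any single half. Repairing a broken copy of $a$ then lowers the cost, so $u$ is still a ground state. Now lower the penalty by the same argument as in (2). □

### *The cone of tight flips*

Call a nonzero tight flip $R$ *elementary* if it is adjacent to 0 in the convex hull of the tight flips contained in $R$. Every tight flip is a nonnegative combination of elementary flips, and an elementary flip has at most two ends.

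The arc copies met by an elementary flip form a connected subgraph of $G^\infty$. Otherwise $R=R_1+R_2$ for nonzero flips whose costs add. Both are then tight, and the segment from 0 to $R$ is not an edge.

Assume that for every open arc some tight flip has an end at it. Put
$$\phi(R)=|R|-\sum_{e\in E}\mu_e\,n_{\bar e}(R).$$
Start with $\mu=0$, and make each $\mu_e$ in turn as large as possible subject to $\phi\ge0$ on all elementary flips. Each maximum is attained, because the ratios involved have a common denominator. Call a tight flip *lean* if $\phi(R)=0$. Then:

* For each open arc, some lean flip has an end at it.
* Every lean flip is a nonnegative combination of lean elementary flips.
* A lean elementary flip has at least one end and bounded size. By connectivity, there are finitely many of them up to translation.

Choose algebraically independent positive reals $\theta_1,\dots,\theta_d$ and write $\theta^p=\prod_r\theta_r^{p_r}$. We represent a flip $R$ by the vector in $\mathbb R^V$ with coordinates
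$$R_v=\sum_{p:\ v^p\in R}\theta^p .$$
The translate of $R$ by $p$ is then $\theta^pR$. An identity with rational coefficients among such coordinates is an identity of Laurent polynomials, so we may compare coefficients in it.

The lean flips generate a pointed polyhedral cone $K\subseteq\mathbb R^V$. By the *flips of* a face $F$ of $K$ we mean the lean flips that lie in $F$. They are closed under translation. Those contained in a finite set $W$ are the vertices of a face of the polytope in Lemma 2(1), so the conclusion of Lemma 2(1) holds for them.

**Lemma 3.** *Let $Q$ be a lean elementary flip that spans an extreme ray of $K$, and suppose $k=n_{\bar e}(Q)\ge1$. Then $n_v(Q)\le k$ for all $v\in V$. If every $n_v(Q)$ is $0$ or $k$, then complementing in $u$ all copies of the types that occur in $Q$ gives a stationary ground state.*

**Proof.** Call a finite set of copies of $\bar e$ *independent* if it is contained in a flip of the ray.

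We claim that this defines a matroid. Let $B$ be finite, and let $I\subseteq B$ be independent but not of maximum size. Let $R\supseteq I$ be a flip of the ray. If $R\cap B\ne I$, then $I$ can be enlarged. Otherwise take a set $W$ containing $R$ and a flip of the ray with more elements of $B$. In the corresponding polytope, $R$ has a neighbor with more elements of $B$. At most two ends change along the edge, so no element of $B$ is lost, and again $I$ can be enlarged.

Suppose the matroid has a circuit, and consider the copies of $\bar e$ in a box of side $L$. The translates of the circuit show that all but $O(L^{d-1})$ of these copies are spanned by lexicographically smaller ones. So the box has rank $O(L^{d-1})$. But a sum of translates of $Q$ that meet no common node is a flip of the ray, so the rank is at least a constant times $L^d$. This contradiction shows that every finite set is independent.

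Take a flip $R$ of the ray that contains all copies of $\bar e$ in a large box. Since $R$ and $Q$ are proportional,
$$Q_{\bar e}R_v=R_{\bar e}Q_v\qquad\text{for all } v\in V.$$
Compare the coefficients of $\theta^p$ for $p$ well inside the box. On the right we get $n_v(Q)$. On the left we get a sum of $k$ coefficients of $R_v$, each 0 or 1. So $n_v(Q)\le k$. If equality holds, then $R$ contains all copies of $v$ in a slightly smaller box. If $n_v(Q)=0$, it contains none. Letting the box grow, we obtain the stated configuration as a limit of ground states. □

Call a face of $K$ *determined* if the vectors in its linear span are determined by their indicator coordinates.

**Lemma 4.** *Let $F$ be a determined face of $K$, and let $P$ and $T$ be flips of $F$.*

(1) *Suppose $P$ has exactly two ends $h,k$, neither of them in $T$. Suppose also that every flip of $F$ that lies in $T\cup P$ and contains $h$ also contains $k$. Then $T+P$ is a flip of $F$. In particular, $T$ and $P$ are disjoint.*

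(2) *Suppose the ends of $P$ are $\bar e^{\,0}$ and $\bar e^{\,g}$, and $n_v(P)=1$ for some $v$. Suppose the span of $F$ is generated by $P$ and flips that contain no copy of $\bar e$ or $v$. If $T$ has no end at $e$, then $T+\sum_{p\in X}\theta^pP$ is a flip of $F$ for every finite $X$ disjoint from $X+g$.*

**Proof.** (1) Among the flips of $F$ in $T\cup P$, the vertex $T$ does not maximize coordinate $h$. So it has a neighbor that contains $h$, and therefore $k$. No other end changes along this edge. The neighbor thus has the same ends as $T+P$, and it equals $T+P$ because $F$ is determined.

(2) Let $P_v=\theta^s$. The equation $R_{\bar e}=(1+\theta^g)\theta^{-s}R_v$ holds for the generators, and hence on $F$. So the ends at $e$ of any flip of $F$ can be partitioned into pairs $\{\bar e^{\,p},\bar e^{\,p+g}\}$.

Add the translates $\theta^pP$ in increasing order of the inner product $p\cdot g$. When $\theta^pP$ is added, neither of its ends is present yet, and neither is $\bar e^{\,p+2g}$. So (1) applies with $h=\bar e^{\,p+g}$ and $k=\bar e^{\,p}$. □

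### *Optimality of alternating flows*

The next lemma is the main step. Its central operation moves a break onto an alternating pattern. It is the analogue of moving an exposed vertex along the stem of a blossom [10].

**Lemma 5.** *There are a relaxation, a stationary ground state $u$ in which every open arc is broken, and for each $e\in E$ an elementary flip $P_e$ with exactly two ends $\bar e^{\,0}$ and $\bar e^{\,g_e}$, such that*
$$\sum_{e\in E}\ \sum_{p\in X_e}\theta^pP_e \tag{2.3}$$
*is a tight flip whenever each $X_e$ is finite and disjoint from $X_e+g_e$.*

**Proof.** Consider the pairs consisting of a relaxation and a stationary ground state in which every open arc is broken. One such pair is obtained by minimizing the perturbed cost at each node separately and opening the inconsistent arcs at penalty zero.

Call an open arc $e$ *settled* if some tight flip $R$ has exactly two ends, both at $e$, and $n_{e''}(R)=1$. In that case every tight flip $S$ with exactly two ends, both at $e$, has $n_{e''}(S)=1$. To see this, subtract the equations $c(R)=0$ and $c(S)=0$. The penalties cancel, and so
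$$\sum_{a\in A}\pm\frac{n_{a''}(R)-n_{a''}(S)}{\ell_a}\in\mathbb Z .$$
Thus $\ell_e$ divides $1-n_{e''}(S)$, while $0\le n_{e''}(S)\le2$ by (2.2).

Choose a pair with as few open arcs as possible and, subject to this, as many settled arcs as possible. The operation in Lemma 2(2) preserves all tight flips. So we may assume that for each open arc some tight flip has an end at it. Form the cone $K$.

*Step 1: Choice of the flips $P_e$.* Let $Q$ be a lean elementary flip on an extreme ray. If the last assertion of Lemma 3 applied to $Q$, we would get a stationary ground state with fewer broken arcs. Closing the repaired arcs would contradict our choice. Hence $Q$ has two ends at the same arc, and $n_v(Q)=1$ for some $v$.

Each open arc $e$ has at least one such ray. Take a generic linear function $\psi$ on $\mathbb R^V$, and let $\sigma_e$ be the minimum of $\psi(Q)/Q_{\bar e}$ over the extreme rays with ends at $e$. The function $\psi(R)-\sum_e\sigma_eR_{\bar e}$ is nonnegative on $K$, and it vanishes on exactly one extreme ray for each $e$. Let $P_e$ be a lean elementary flip on that ray, translated so that its ends are $\bar e^{\,0}$ and $\bar e^{\,g_e}$. The $P_e$ generate a determined face $F$.

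Suppose that all open arcs are settled. Then $n_{e''}(P_e)=1$, and by (2.2) no other generator contains a copy of $\bar e$ or $e''$. Applying Lemma 4(2) to each $e$ in turn proves the lemma.

It remains to derive a contradiction from an unsettled arc $b$. Write $P=P_b$ and $g=g_b$.

*Step 2: Opening a new arc.* Some type occurs exactly once in $P$. It is not an indicator. Since $n_{b''}(P)\neq1$, (2.2) shows that it is not a half of an open arc. So there is a closed arc $a$ with
$$n_{a'}(P)=n_{a''}(P)=1.$$
Open $a$ as in Lemma 2(3). Keep the old numbers $\mu_e$, and choose $\mu_a$, possibly negative, as large as possible subject to $\phi\ge0$ on elementary flips. The properties of lean flips listed above persist. We get a cone $K'$ on which the coordinate $\bar a$ is not identically zero, and $K$ is the face on which this coordinate vanishes.

We use a standard fact about polyhedral cones. If a linear function is nonnegative and not identically zero on the cone, and vanishes on a face, then that face lies in a face of one higher dimension on which the function does not vanish identically.

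This gives a face $F'\supset F$ of $K'$, of one higher dimension, on which $\bar a$ does not vanish identically. The face $F'$ is determined. Applied within $F'$, the same fact gives a two-dimensional face $F''$ generated by $P$ and a lean elementary flip $Q$ with $k=n_{\bar a}(Q)\ge1$.

By the choice of the break of $a$, we have $n_{a'}(Q)=n_{a''}(Q)+k$. Lemma 3 then gives
$$n_{a''}(Q)=0,\qquad n_{a'}(Q)=k.$$

Suppose $Q$ has no end at $b$. Apply Lemma 4(2) in $F''$ with $v=a''$. It shows that $P$ is disjoint from every translate of $Q$. This is false, since both $P$ and $Q$ contain a copy of $a'$.

So $Q$ has one end at $a$ and one at $b$, and we translate it so that the latter is $\bar b^{\,0}$. By Lemma 3, complementing all copies of the types in $Q$ gives a stationary ground state $u^*$. Its set of broken arcs is $E-\{b\}\cup\{a\}$.

*Step 3: The state $u^*$ has more settled arcs.* Write a flip of $F''$ as $\alpha P+\beta Q$. The coordinates $a''$ and $\bar a$ show that $\alpha$ and $\beta$ are Laurent polynomials with coefficients 0 and 1. So a flip of $F''$ that contains the end at $a$ of a translate of $Q$ also contains its end at $b$. By repeated use of Lemma 4(1), for any large box $B$ around the origin,
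$$T=\sum_{p\in B}\theta^pQ\qquad\text{and}\qquad T^*=P+\sum_{p\in B-\{0,g\}}\theta^pQ$$
are flips of $F''$.

Applying $T$ to $u$ gives a configuration that agrees with $u^*$ on a large box. Passing from $T$ to $T^*$ costs nothing, and the change $P-Q-\theta^gQ$ does not depend on $B$. So its support is a tight flip for $u^*$. This flip has exactly two ends, both at $a$, and it contains one copy of $a''$. Hence $a$ is settled for $u^*$.

Now let $e$ be settled for $u$. The span of $F'$ is generated by $Q$ and the flips chosen in Step 1. Of these, only $P_e$ contains a copy of $\bar e$ or $e''$. By Lemma 4(2), $T+P_e$ is tight. So $P_e$ is a tight flip for $u^*$, and $e$ remains settled.

None of these flips for $u^*$ has an end at $b$, so we may close $b$. The resulting pair has as many open arcs as the original one and more settled arcs. This is the required contradiction. □

We now allow infinite costs again and drop the perturbation.

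**Theorem 6.** *Suppose that every $\omega_i$ is a Δ-function and that there is a feasible dynamic flow.*

(1) (*Sufficiency of alternating flows*) *There are disjoint sets $A_1,\dots,A_k$ of arcs, with $k\geq 0$, nonzero vectors $g_1,\dots,g_k$ with $\|g_j\|_\infty\le\tau$, offsets $s_a\in\mathbb Z^d$, and values $y_a\in\{0,1\}$ with the following property. For every choice of $g_j$-alternating sets $X_j$, the flow below is optimal:*
$$x_a^p=\begin{cases}1&\text{if } a\in A_j \text{ and } p-s_a\in X_j,\\ 0&\text{if } a\in A_j\text{ and } p-s_a\notin X_j,\\ y_a&\text{if } a\notin A_1\cup\dots\cup A_k.\end{cases} \tag{2.4}$$

(2) (*Short period*) *Let $q$ be the least power of two greater than $\tau$. Some optimal flow has period $q$ in every coordinate.*

(3) (*Half-integrality*) *If the finite values of the $\omega_i$ are integers, then twice the optimal average cost is an integer.*

**Proof.** By scaling we may assume that the finite values are integers. First suppose that all values are finite, and apply Lemma 5.

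By taking limits, (2.3) gives a ground state also for infinite sets $X_e$ disjoint from $X_e+g_e$. If each $X_e$ is $g_e$-alternating, no broken copy remains. We then have a flow that is optimal for the perturbed costs.

The sums (2.3) are 0–1 vectors. So no type occurs in two different flips $P_e$, and two copies of one type in $P_e$ must differ by $\pm g_e$. For alternating $X_e$, a type that occurs twice in $P_e$ is therefore complemented in every period. A type that occurs once is complemented on a translate of $X_e$. Since the complement of $X_e$ is also a translate of $X_e$, the flow has the form (2.4).

To bound $g_e$, take the connected subgraph of $G^\infty$ met by $P_e$, and identify nodes and arcs that differ by a multiple of $g_e$. The quotient contains at most one copy of each static arc. A walk from the tail of $e^0$ to the tail of $e^{g_e}$ becomes a closed walk with transit vector $g_e$, where backward arcs count negatively. So some simple cycle of the quotient has a nonzero transit vector. This vector is an integer multiple of $g_e$ and has norm at most $\tau$.

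Next we compute the unperturbed cost. Let $\gamma_0$ be the unperturbed node cost per period of $u$, and let $\gamma_e$ be the change in total unperturbed node cost caused by $P_e$. These are integers. The penalties and the perturbation are linear in a flip, and $c$ vanishes on each $P_e$ and on (2.3). So (2.3) changes the unperturbed node cost by $\sum_e|X_e|\gamma_e$. Truncating to boxes, we find that infinite sets $X_e$ with densities $\rho_e$ give the average node cost
$$\gamma_0+\sum_{e\in E}\rho_e\gamma_e. \tag{2.5}$$

Alternating sets have density $\frac12$, so for them (2.5) is a multiple of $\frac12$. It exceeds the infimum of the unperturbed average costs by at most $\varepsilon=\sum_a1/\ell_a$. Since the primes may be arbitrarily large, that infimum is a multiple of $\frac12$. When $\varepsilon<\frac12$, our flows attain it. This proves (1) and (3) for finite costs.

For general costs, let $\underline\omega$ and $\overline\omega$ be the sums over $i$ of the least and the greatest finite values of $\omega_i$. Choose an integer $M>4^m(\overline\omega-\underline\omega)$, and apply the finite case to the costs $\omega_i^M$. These agree with $\omega_i$ wherever $\omega_i$ is finite. So the softened optimum is at most $\overline\omega$, and it suffices to show that all the flows (2.4) are feasible.

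Choose the $X_j$ at random, with an independent fair coin for each $j$ and each line $p+\mathbb Zg_j$. The distribution of the flow is invariant under translation, so the expected softened cost of one period is the softened optimum. The values at a node depend on at most $2m$ coins. If some choice were infeasible, this expectation would be at least $\underline\omega+4^{-m}M>\overline\omega$. Hence (1) and (3) hold in general.

For (2), choose a nonzero coordinate $r$ of $g_j$, and write its value as an odd multiple of $2^\nu$. The set
$$X_j=\{p:\lfloor p_r/2^\nu\rfloor\text{ is even}\}$$
is $g_j$-alternating and has period $2^{\nu+1}$. Since $2^\nu\le\tau$, this period divides $q$. □

**Example.** Let $d=1$. Take one node with a loop of transit time $2^\nu$ and unit cost, and require exactly one of the two halves at the node to equal 1. The feasible flows are those with $x^p+x^{p+2^\nu}=1$. Every period of such a flow is a multiple of $2^{\nu+1}=q$, and the average cost is $\frac12$. So neither (2) nor (3) can be improved.

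### *On the computational complexity of the minimum-cost problem*

Reducing the periods modulo $q$ turns $G^\infty$ into a finite network with $q^d|N|$ nodes and the same node costs. By Theorem 6(2), an optimal solution of this static problem, when repeated, is an optimal dynamic flow. So for fixed $d$ and polynomially bounded transit vectors, the dynamic problem is solvable in polynomial time for every class of Δ-functions for which the static problem is.

The dimension can also be reduced to one. Let $\varphi(p)=\sum_r(\tau+1)^{r-1}p_r$, and let $G_1$ be $G$ with transit times $\varphi(t_a)$. A periodic flow for $G_1$ lifts to a flow for $G$ with the same average cost. Conversely, $\varphi(g_j)\ne0$ for all $j$. So in (2.4) we may take $X_j$ to be the preimage of a $\varphi(g_j)$-alternating set of integers, and the resulting flow descends to $G_1$. Thus *$G$ is feasible if and only if $G_1$ is, and their optimal values are equal.*

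## 3. Node costs that are not Δ-functions

An *interval constraint* places a lower and an upper bound on the number of halves at a node that equal 1. Such constraints are delta-matroids. The next proof uses Feder's observation [11] that a failure of (2.1) allows a value to be copied.

**Theorem 7.** *Let $\omega$ be a node cost that is not a Δ-function. Consider the networks in which each node has either the cost $\omega$ plus a linear function, or an interval constraint on at most three halves.*

(1) *For $d=2$, it is undecidable whether some feasible flow has average cost at most a given number. Moreover, some feasible network has no optimal flow that is periodic in both coordinates.*

(2) *For $d=1$, the same question is PSPACE-hard, even with transit times 0 and 1.*

*If $\omega$ is a constraint, these statements hold for feasibility alone.*

**Proof.** Choose a rational linear $w$ for which the set $Z$ of minimizers of $\omega+w$ violates (2.1). If $\omega$ is a constraint, take $w=0$. Subtract a constant so that the minimum is zero.

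Let $x,y,h$ violate (2.1). Choose $z\in Z$ with $h\in x\triangle z\subseteq x\triangle y$ and with $x\triangle z$ minimal. Then $|x\triangle z|\ge3$. Take a node with cost $\omega+w$, and fix its halves outside $x\triangle z$ to their values in $x$ by nodes of degree one. Negate the remaining halves at which $x$ is 1, using nodes that require exactly one of two halves to be 1. Call $h$ the input and two other elements of $x\triangle z$ the outputs, and attach the rest to unconstrained nodes of degree one.

This is a *splitter*. At cost zero its input and outputs can be all 0 or all 1. By the minimality of $z$, an input of 1 forces both outputs to be 1 at cost zero.

A periodic formula consists of all translates of finitely many clauses, each with at most three literals, in variables indexed by $\{1,\dots,n\}\times\mathbb Z^d$. For $d=2$ such formulas express tilings by Wang tiles. So their satisfiability is undecidable, and some satisfiable formula has no periodic solution [2]. For $d=1$ and offsets 0 and 1, satisfiability is PSPACE-complete [17, 21].

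Represent each variable by a node with two halves, one for each literal, exactly one of which is 1. The value 1 means that the literal is false. Connect each half to the occurrences of its literal through a tree of splitters, using the offsets as transit vectors. An unused half ends at an unconstrained node. A clause with $k$ literals becomes a node that allows at most $k-1$ ones.

A satisfying assignment gives a flow in which every node has cost zero. Conversely, a feasible flow of average cost zero has cost zero on arbitrarily large boxes, so the formula is satisfiable by compactness. A periodic flow of average cost zero gives a periodic satisfying assignment. □

Consider any family of node costs that contains these interval constraints and is closed under adding linear functions. By Theorems 6 and 7, the two-dimensional problem for the family is decidable if and only if all its members are Δ-functions.

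## 4. Finite horizons and finite covers

In this section every $\omega_i$ is a delta-matroid constraint. We use the softened costs $\omega_i^1$, which measure the Hamming distance to the constraint. By Theorem 6, their optimum is a multiple of $\frac12$ and is attained by a periodic flow. Consequently,
$$G\text{ is feasible if some flow has softened average cost less than }\tfrac12. \tag{4.1}$$

**Theorem 8.** *Let $L>2\sum_a\|t_a\|_1$. There is a feasible dynamic flow if and only if some flow satisfies the constraints at the nodes $i^p$ with $p\in\{1,\dots,L\}^d$.*

**Proof.** Necessity is clear. For sufficiency, repeat the values at these nodes with period $L$. The two halves of $a^p$ can disagree only if its endpoints lie in different translates of the box. This happens for at most a fraction $\|t_a\|_1/L$ of the periods. Give each arc copy the value of its tail half, and apply (4.1). □

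This box is exponentially large when $d$ varies or the transit vectors are written in binary. Small covers avoid both difficulties.

For a prime $\ell$ and a residue $s$, put $\varphi(p)=p_1+sp_2+\dots+s^{d-1}p_d \bmod \ell$. Let $G_{\ell,s}$ be the finite network obtained from $G^\infty$ by identifying periods with the same value of $\varphi$. It has $\ell|N|$ nodes. Its *deficiency* is the least number of arcs whose halves disagree when every node satisfies its constraint.

**Theorem 9.** *Let $\Lambda$ consist of the first $m\lceil\log_2(\tau+1)\rceil+1$ primes greater than $m\max(6,d)$. There is a feasible dynamic flow if and only if $G_{\ell,s}$ has deficiency at most $3m$ for some $\ell\in\Lambda$ and some residue $s$.*

**Proof.** Such a cover lifts to a flow of softened average cost at most $3m/\ell<\frac12$. So sufficiency follows from (4.1).

Suppose $G$ is feasible, and apply Lemma 5 to the softened costs, with $\varepsilon<\frac12$ as in the proof of Theorem 6. Then
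$$\gamma_0+\tfrac12\sum_e\gamma_e=0\qquad\text{and}\qquad\gamma_0\le2m.$$
There are at most $m$ vectors $g_e$, and each has a nonzero coordinate of absolute value at most $\tau$. So for some $\ell\in\Lambda$ none of them is zero modulo $\ell$. Each equation $\varphi(g_e)=0$ then has fewer than $d$ roots $s$. Hence some $s$ makes every $\varphi(g_e)$ nonzero.

Let $X_e$ be the preimage under $\varphi$ of $\{0,2,\dots,\ell-3\}\cdot\varphi(g_e)$. It is disjoint from $X_e+g_e$. The configuration given by (2.3) descends to $G_{\ell,s}$, where it has exactly one broken copy of each open arc. By (2.5), its total softened node cost there is
$$\ell\gamma_0+\frac{\ell-1}{2}\sum_e\gamma_e=\gamma_0\le2m.$$
Moving each node to a nearest vector that satisfies its constraint changes at most $2m$ halves. So the deficiency is at most $3m$. □

The deficiency can be computed by static feasibility tests. Give each arc of the cover an indicator that equals 1 when its halves agree. Any two of the four permitted states differ in two coordinates, so Lemma 1 applies. The matroid argument in the proof of Lemma 3 then shows that the sets of arcs whose halves can be made to agree simultaneously form a matroid.

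The deficiency is the number of arcs minus the rank of this matroid, and the greedy algorithm finds the rank. Each independence test is a static feasibility problem in which the halves of the remaining arcs are attached to unconstrained nodes of degree one.

## 5. Matchings and general factors of periodic graphs

Let each node $i$ have a nonempty set $B_i$ of permitted degrees. A *factor* is a set of arcs of $G^\infty$ in which each $i^p$ has its degree in $B_i$, directions being ignored. A *gap* of $B_i$ is a maximal run of missing integers between two of its members. The degree constraint satisfies (2.1) exactly when every gap has length at most one. Perfect matchings are the case $B_i=\{1\}$.

**Corollary 10.** *Suppose that all gaps have length at most one. Let $d$ be part of the input, and let all numbers be written in binary.*

(1) *If $G^\infty$ has a factor, then for any rational arc weights it has a factor of minimum average weight with period $q$ in every coordinate, where $q$ is the least power of two greater than $\tau$.*

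(2) *The existence of a factor can be decided in polynomial time.*

(3) *The maximum average weight of a matching of $G^\infty$ can be computed in polynomial time.*

**Proof.** Part (1) is Theorem 6(2). For (2), Theorem 9 gives polynomially many covers of polynomial size. The independence tests for them are finite general factor problems with gaps of length at most one, which Cornuéjols [8] solves in polynomial time. For (3), pass to the one-dimensional network $G_1$ of Section 2, whose transit times have polynomial length. Then apply Orlin's polynomial algorithm for maximum average-weight dynamic matchings [19]. □

Part (2) also holds when the nodes have arbitrary *even* delta-matroid constraints, given as lists. A delta-matroid is even if the sizes of its members all have the same parity. In that case the algorithm of Kazda, Kolmogorov and Rolínek [14] computes the deficiency in polynomial time.

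By contrast, Theorem 7 shows that one degree constraint with a longer gap, together with interval constraints, makes the existence of a factor undecidable for $d=2$.
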